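# Weakly Passive Systems with Additive Gaussian Noise: A Paley–Wiener Criterion for Forgetting the Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic weak passivity stabilizes in distribution a system with nonvanishing noise, provided that the noise is white. We replace the Wiener process by an arbitrary continuous centred Gaussian process with stationary increments and i.i.d. components. Consider a strictly weakly passive plant with quadratic storage function and additive noise of full rank, whose closed-loop drift is smooth and of linear growth. We prove that the law of the trajectory after time $t$ converges in total variation, to a limit independent of the initial state, if and only if the spectral density $S$ of the noise satisfies the Paley–Wiener condition $\int\log S(\lambda)/(1+\lambda^2)\,d\lambda>-\infty$. If it holds and the spectrum has no atoms, the closed loop is asymptotically weakly stable. If it fails, the initial state can be recovered exactly from any tail of the trajectory. No contraction of the drift and no regularity of the spectrum is assumed. Applications are given to linear systems, a bistable system, and a nonlinear oscillator with noise of rank one.

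## 1. Introduction

Passivity is one of the main tools for stabilizing stochastic systems [2]. When the noise does not vanish at the desired state, stability in probability is lost, and one asks instead for convergence in distribution and ergodicity. Fang and Gao [1] called this pair of properties asymptotic weak stability. They obtained it by negative proportional feedback for plants that are strictly passive outside a ball and have nondegenerate noise on that ball. Their approach was later extended to port-Hamiltonian systems with degenerate noise [4].

These results rest on the Markov property [3], and hence on the noise being white. Physical disturbances are coloured, and the first problem left open in [1] is to develop the theory for other noise processes. We ask for which colours weak passivity still makes the closed loop forget its initial state.

Earlier work treats particular classes of noise. Hairer [5] proved convergence to equilibrium for additive fractional Brownian noise and drifts that contract at large distances; see [6, 8] for further results. Panloup and Richard [9] allow Gaussian moving averages whose kernels obey power-type bounds, but require a monotone drift. Red noise is studied in [10], and bounded stationary noises in [11, 12]. Closest to our question is [7], which works in discrete time. It gives spectral conditions under which uniqueness criteria of Markov type apply to a recursion driven by a Gaussian sequence. To our knowledge, no necessary and sufficient spectral condition for convergence of a nonlinear system with arbitrary dynamics inside a ball was known.

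In this paper we give such a condition for smooth closed loops with additive noise of full rank. The main case is a strictly weakly passive plant with quadratic storage and a closed-loop drift of linear growth; Theorem 3 covers two further classes. The trajectory law forgets the initial state exactly when

$$\int_{\mathbb R}\frac{\log S(\lambda)}{1+\lambda^2}\,d\lambda>-\infty. \tag{PW}$$

The condition does not involve the plant. It holds for every noise obtained from white noise by a nonzero causal linear filter, so all such noises are covered. The result is qualitative and gives no rate.

The usual proofs merge two trajectories by changing the noise on a bounded time interval. Under (PW) alone, no such change need be admissible. The noise can, however, be changed in a way that preserves its past, and in another way that preserves its future. Nonlinearity couples these two kinds of change. Through an oscillatory integral estimate, this coupling gives the state a smooth density component conditionally on the future noise. That property replaces the strong Feller property.

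Section 2 collects preliminaries. Section 3 shows that forgetting is lost when (PW) fails and sets the problem. Section 4 proves a general criterion and the weak passivity theorem. Section 5 contains applications, and Section 6 concludes.

## 2. Preliminaries of coloured noise

Consider the plant

$$dx=f(x,u)\,dt+\sigma\,d\omega,\qquad y=s(x,u), \tag{1}$$

with $x\in\mathbb R^n$ and a constant matrix $\sigma\in\mathbb R^{n\times r}$. Let $K$ be positive definite, and suppose that $u=-Ky$ defines a feedback $u(x)$. The closed loop is

$$dx=b(x)\,dt+\sigma\,d\omega,\qquad b(x)=f(x,u(x)). \tag{2}$$

Throughout, $b$ is $C^\infty$. Equation (2) is solved path by path, so any continuous path $w$ may replace $\omega$. The letters $c,C$ denote positive constants that may change from line to line.

The noise $\omega$ is a continuous centred Gaussian process on $\mathbb R$ with stationary increments, i.i.d. components and $\omega(0)=0$. Its spectral measure $\mu$ is defined by

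$$\mathbb E\Big|\int\varphi\,d\omega_i\Big|^2=\int|\hat\varphi|^2\,d\mu,\qquad\varphi\in C_c^\infty(\mathbb R).$$

It is even, and $\int d\mu/(1+\lambda^2)<\infty$. We write $S$ for the density of its absolutely continuous part. A singular part is allowed.

Put $\theta_tw(s)=w(t+s)-w(t)$. Almost surely $\omega(s)=O(|s|)$ at infinity. Hence the restriction of $\omega$ to $(-\infty,0]$ lies in the separable Banach space $\mathcal W$ of continuous paths with $w(0)=0$ and $w(s)=o(s^2)$ at $-\infty$, normed by

$$\|w\|=\sup_{s\le0}\frac{|w(s)|}{1+s^2}.$$

**Definition 1 (Strict weak passivity).** The plant is *strictly weakly passive* if there are $\delta,R>0$, a state $x^\dagger$, and a $C^2$ storage function $V\ge0$ with bounded Hessian and $V(x)\ge c|x|^2-C$, such that

$$\nabla V(x)\cdot f(x,u)\le u^\top y-\delta|x-x^\dagger|^2\qquad\text{for }|x-x^\dagger|\ge R.$$

For such $V$ the Itô correction is bounded. Up to a change of $\delta$ and $R$, this is therefore the strict state weak passivity of [1], written without a generator.

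**Definition 2 (Weak stability and forgetting).** The closed loop is *asymptotically weakly stable* [1] if there is a probability measure $\pi$ such that, for every $x(0)\in\mathbb R^n$, the law of $x(t)$ converges weakly to $\pi$ and

$$\frac1T\int_0^T\mathbf 1_B(x(t))\,dt\to\pi(B)\quad\text{a.s., for each Borel set }B. \tag{3}$$

It *forgets its initial state* if there is a stationary law $\Pi$ on $C([0,\infty);\mathbb R^n)$ such that

$$\|\operatorname{Law}(x(t+\cdot))-\Pi\|_{TV}\to0\qquad\text{for every }x(0)\in\mathbb R^n.$$

A *pulse* is a function $g\in L^2(\mathbb R;\mathbb R^r)$ with $\|g\|_*^2=\int|\hat g|^2/S\,d\lambda<\infty$. Write $\bar g(t)=\int_0^tg$. By Plancherel's identity and the Cauchy–Schwarz inequality, $\bar g$ is a Cameron–Martin vector of $\omega$, with norm at most $C\|g\|_*$.

We use four classical results.

**(F1) Kolmogorov–Krein [13].** A continuous stationary scalar Gaussian process whose spectral density violates (PW) is almost surely determined by its values on any half-line.

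**(F2) Cameron–Martin [14].** For a pulse $g$, the laws of $\omega$ and $\omega+\bar g$ are equivalent. For bounded measurable $J$, the map $g\mapsto J(\omega+\bar g)$ is continuous from $\|\cdot\|_*$ to $L^1$. For linearly independent pulses $g_1,\dots,g_m$, one can write $\omega=\omega^\perp+\sum\Xi_i\bar g_i$, where $\Xi$ is a nondegenerate Gaussian vector independent of $\omega^\perp$.

**(F3) Maruyama [15].** If $\mu$ has no atoms, the flow $\theta_t$ is ergodic.

**(F4) Hörmander [16], [17, Ch. IX].** Let $\varphi(\alpha,\beta)$ be smooth and real, and let $a(\alpha,\beta)$ be smooth and supported in a fixed compact set. Suppose the $d$-th largest singular value of $\partial_\alpha\partial_\beta\varphi$ is at least $c$ on this set. Then, for $\nu\ge1$, the operator

$$Y\mapsto\int e^{i\nu\varphi(\alpha,\cdot)}a(\alpha,\cdot)Y(\alpha)\,d\alpha$$

has $L^2$ norm at most $C\nu^{-d/2}$. The constant depends only on $c$, the compact set, and bounds for finitely many derivatives of $\varphi$ and $a$ near it. The references treat $\alpha,\beta\in\mathbb R^d$. The stated form follows by a partition of unity and freezing the remaining variables.

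**Lemma 1.** *Assume (PW). For every $t$, the pulses supported in $[t,\infty)$ are dense in $L^2(t,\infty)$, and those supported in $(-\infty,t]$ are dense in $L^2(-\infty,t)$.*

*Proof.* By (PW), there is a real $\kappa\in L^2(0,\infty)$ whose Fourier transform is outer and satisfies $|\hat\kappa|^2=\min(S,1)/(1+\lambda^2)$ [13]. Placed in any coordinate, its translates and their reflections are pulses. By the Beurling–Lax theorem [18], its right translates span a dense subspace of $L^2(0,\infty)$. Translation and reflection give both claims. ∎

## 3. Loss of forgetting and problem setting

### 3.1. Loss of forgetting

**Theorem 1.** *Suppose that (PW) fails and that the solutions of (2) are global. For each $t>0$ there is a measurable map $\mathcal R_t$ such that, for every initial state,*

$$\mathcal R_t\big(x(t+\cdot)\big)=x(0)\quad\text{a.s.}$$

*In particular, the laws of $x(t+\cdot)$ for distinct initial states are mutually singular.*

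*Proof.* Let $v(t)=\int_t^\infty e^{t-s}\sigma\,d\omega(s)$. Each component of $v$ is stationary, with spectral measure a multiple of $\mu/(1+\lambda^2)$. So (F1) applies to it.

The trajectory after $t$ determines $\sigma\,d\omega=dx-b(x)\,ds$ after $t$. It therefore determines $v$ after $t$, and so $v$ on all of $\mathbb R$. Since $dv=v\,ds-\sigma\,d\omega$, it determines $\sigma\omega$. Solving (2) backwards from $x(t)$ gives $x(0)$. None of these operations depends on the initial state. ∎

### 3.2. Problem setting

The problem is whether (PW) is also sufficient. The following example shows the difficulty. Let $\{q_j\}$ be dense in $(0,\infty)$, and put

$$S(\lambda)=\frac1{1+\lambda^2}\exp\Big(-\sum_j2^{-j}\big||\lambda|-q_j\big|^{-1/2}\Big). \tag{4}$$

This density satisfies (PW). If $g$ is an integrable pulse, the continuous function $\hat g$ must vanish at every $q_j$, so $g=0$. In particular, no nonzero pulse has compact support.

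A pulse that steers the state while preserving the future noise thus also changes the remote past. It moves the point from which the steering starts, in a way that we cannot control. We therefore need an estimate that is uniform over all such movements.

## 4. Weak passivity theory for coloured noise

We isolate three deterministic properties of the closed loop and show that, with (PW), they imply forgetting. We then derive them from weak passivity.

### 4.1. Basic concepts

**Definition 3 (Ultimate boundedness).** The closed loop is *ultimately bounded* if there is a nondecreasing function $\Psi$ with the following property. For every continuous path $w$ with $w(s)=o(s^2)$ at $-\infty$, solutions exist for all $t\ge0$ and

$$|x(t)|\le Ce^{-ct}|x(0)|+\Psi(\|\theta_tw\|). \tag{5}$$

**Definition 4 (Squeezability).** The closed loop is *squeezable* if, for every compact $D\subset\mathbb R^n$ and every open ball $B$, a single continuous path $w$ carries all of $D$ into $B$ at some common time.

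A *linear factor* is a choice of affine coordinates $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ in which

$$dx_1=Ax_1\,dt+\sigma_1\,d\omega,\qquad A\text{ Hurwitz}.$$

We allow $n_1=0$. When $n_1>0$, we require $\operatorname{rank}\sigma=n$.

For a trajectory on a bounded interval, starting at $z$ and driven by $w$, let $\Phi(z,w)$ be the $x_2$-component of its endpoint.

**Definition 5 (Curvature).** Such a trajectory is *curved* if, for every nonzero $\ell\in\mathbb R^{n_2}$, the bilinear form

$$Q_\ell(g,g')=\partial_\alpha\partial_\beta\,\ell\cdot\Phi(z,w+\alpha\bar g+\beta\bar g')\big|_{\alpha=\beta=0}$$

has infinite rank on $L^2$. The closed loop is *curved* if it has a linear factor for which every state is the endpoint of a curved trajectory.

Given a linear factor, let

$$\zeta(t)=\int_{-\infty}^te^{A(t-s)}\sigma_1\,d\omega(s).$$

Integration by parts gives $\zeta(t)=\Lambda(\theta_t\omega)$, where $\Lambda:\mathcal W\to\mathbb R^{n_1}$ is linear, continuous and onto. Let $U$ be a uniform random variable independent of $\omega$, and define

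$$\mathcal F_t=\sigma\big(U,\ \omega(s)-\omega(t):s\le t\big),\qquad \mathcal F_t^+=\sigma\big(\zeta(t),\ \omega(s)-\omega(t):s\ge t\big).$$

The fields $\mathcal F_t^+$ decrease, and we put $\mathcal T=\bigcap_t\mathcal F_t^+$. A solution starting at time $t_0\ge0$ is *admissible* if $x(t_0)$ is $\mathcal F_{t_0}$-measurable and $x_1(t_0)=\zeta(t_0)$. It then satisfies $x_1=\zeta$ at all later times.

Let $\mathcal P_t$ be the space of pulses supported in $(-\infty,t]$ with $\Lambda(\theta_t\bar g)=0$. Adding such a pulse to the noise changes nothing in $\mathcal F_t^+$.

### 4.2. Properties of the conditional distribution

In this subsection we assume (PW) and that the closed loop is ultimately bounded, squeezable and curved.

**Lemma 2.** *If $O\subset\mathcal W$ is open, then $\mathbb P(\omega\in O\mid\mathcal F_0^+)>0$ almost surely on $\{\zeta(0)\in\Lambda O\}$.*

*Proof.* The map $g\mapsto\bar g$ from $L^2(-\infty,0)$ to $\mathcal W$ is continuous with dense range. A dense subspace meets a closed subspace of finite codimension densely. By Lemma 1, there are therefore $g_j\in\mathcal P_0$ with $\{\bar g_j\}$ dense in $\ker\Lambda$.

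Let $F\in\mathcal F_0^+$ satisfy $\mathbb P(F\cap\{\omega\in O\})=0$. The event $F$ is invariant under each $\bar g_j$. By (F2), $\mathbb P(F\cap\{\omega+\bar g_j\in O\})=0$ for every $j$. The union of the events $\{\omega+\bar g_j\in O\}$ is $\{\zeta(0)\in\Lambda O\}$. Now take for $F$ the event on which the conditional probability vanishes. ∎

The next lemma is the uniform estimate sought in Section 3.2. The starting point $Z$ may depend on $\beta$ in any measurable way. We remove this dependence by Sobolev's inequality, as in the $L^2$ theory of the spherical maximal function [17, Ch. XI].

**Lemma 3.** *Let $B_0\subset\mathbb R^n$ be a ball, $2B_0$ its concentric double, and $d=4n+4$. Let $\varphi(z,\alpha,\beta)\in\mathbb R^{n_2}$ be smooth near the set $z\in\overline{2B_0}$, $|\alpha|,|\beta|\le2\eta$. Suppose that on this set the $d$-th singular value of $\partial_\alpha\partial_\beta(\ell\cdot\varphi)$ is at least $c$ for every unit $\ell$. Then, for all measurable $Z(\beta)\in B_0$ and $|F(\beta)|\le1$, and all $\ell\in\mathbb R^{n_2}$,*

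$$\Big|\iint_{|\alpha|,|\beta|<\eta}F(\beta)Y(\alpha)e^{i\ell\cdot\varphi(Z(\beta),\alpha,\beta)}\,d\alpha\,d\beta\Big|\le\frac{C\|Y\|_{L^2(|\alpha|<\eta)}}{(1+|\ell|)^{n+2}}.$$

*The constant depends on $\varphi$ only through $c$ and bounds for finitely many derivatives.*

*Proof.* We may assume $|\ell|\ge1$. Extend $Y$ by zero. Let $\chi$ be a smooth cutoff, equal to one on the domain of integration and supported in $|\alpha|,|\beta|\le2\eta$. Set

$$T_zY(\beta)=\int\chi(\alpha,\beta)e^{i\ell\cdot\varphi(z,\alpha,\beta)}Y(\alpha)\,d\alpha.$$

By Sobolev's inequality in $z$,

$$\int\sup_{z\in B_0}|T_zY(\beta)|^2\,d\beta\le C\sum_{|j|\le n}\int_{2B_0}\|\partial_z^jT_zY\|_{L^2}^2\,dz.$$

Each $\partial_z^jT_z$ has the same phase as $T_z$. Its amplitude is a polynomial in $\ell$ of degree at most $n$, with smooth coefficients. By (F4), its norm is at most $C|\ell|^{n-d/2}=C|\ell|^{-n-2}$. The Cauchy–Schwarz inequality in $\beta$ finishes the proof. ∎

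**Lemma 4 (Smooth component).** *Let $n_2\ge1$, let $B\subset\mathbb R^{n_2}$ be an open ball, and let $\varepsilon>0$. There are a constant $C$ and a functional $G(\omega)\in[0,1]$ with*

$$\mathbb P\big(\mathbb E[G\mid\mathcal F_0^+]>0\big)>1-\varepsilon \tag{6}$$

*and the following property. Let $x$ be admissible from time $t_0$, let $t$ be large enough, and let $E_t\in\mathcal F_{t/2}$ be contained in $\{|x(t_0)|\le t\}$. Then the random measure*

$$\mathbb E\big[\mathbf 1_{E_t}\,G(\theta_t\omega)\,\mathbf 1\{x_2(t)\in\cdot\}\,\big|\,\mathcal F_t^+\big] \tag{7}$$

*is carried by $B$ and has a density $p_t$ with $\mathbb E\|p_t\|_{C^1}^2\le C$.*

*Proof.* Fix $\xi\in\mathbb R^{n_1}$. Choose a curved trajectory on an interval $[-\tau,0]$ that ends in $\{\xi\}\times B$. Let it start at $z_0$ and be driven by $w_0$, with $w_0(0)=0$.

*Step 1: two families of pulses.* By Lemma 1, pulses supported in $[-\tau,\infty)$ restrict to a dense subspace of $L^2(-\tau,0)$. The restrictions of $\mathcal P_0$ have a closure of finite codimension. Hence each $Q_\ell$, $\ell\neq0$, has infinite rank on the product of these two spaces.

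Having rank at least $d=4n+4$ on given finite families is an open condition in $\ell$. By compactness of the unit sphere, there are finitely many pulses $g_i^+$ supported in $[-\tau,\infty)$ and $g_j^-\in\mathcal P_0$ such that

$$\operatorname{rank}\big(Q_\ell(g_i^+,g_j^-)\big)_{i,j}\ge d\qquad\text{for every unit }\ell.$$

After a small perturbation, the restrictions of all these pulses to $[-\tau,0]$ are linearly independent. Put

$$h_{\alpha,\beta}=\sum_i\alpha_i\bar g_i^++\sum_j\beta_j\bar g_j^-.$$

Choose a continuous linear map $H$ on $C([-\tau,0])$ with $Hh_{\alpha,\beta}=(\alpha,\beta)$. For a path $w$, define

$$(\alpha,\beta)=H(w-w_0),\qquad w^\circ=w-h_{\alpha,\beta}.$$

Let $O_0$ be the open set of paths with $|\alpha|,|\beta|<\eta$ and $\sup_{[-\tau,0]}|w^\circ-w_0|<\eta$.

Take $\eta$ and a ball $B_0$ around $z_0$ small. Then the maps $\varphi(z,\alpha,\beta)=\Phi(z,w^\circ+h_{\alpha,\beta})$ take values in $B$ and satisfy the hypotheses of Lemma 3, uniformly in these $w^\circ$. Indeed, the trajectories stay in a compact set, and their derivatives in $(z,\alpha,\beta)$ depend continuously on the driving path in the uniform norm.

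*Step 2: preparing the starting point.* Let $D=\{|x|\le1+\Psi(1)\}$. Choose a path on an interval $[-\tau',-\tau]$ that carries $D$ into a ball $B_1\subset B_0$ centred at $z_0$. Let $O_-$ be the open set of paths that satisfy $\|\theta_{-\tau'}w\|<1$ and carry $D$ into $B_0$ over $[-\tau',-\tau]$. It depends only on increments before $-\tau$. Put $O=O_-\cap O_0$.

We claim that $\xi\in\Lambda O$ if $B_1$ is small enough. Concatenate a constant path, the squeezing path and $w_0$. Since $0\in D$, the value of $\Lambda$ on this path differs from $\xi$ by at most a constant times the radius of $B_1$. As $\sigma_1$ is onto, a change of $w_0$ within $O_0$ removes this difference.

*Step 3: the weight.* Apply the decomposition in (F2) to the pulses $g_i^+,g_j^-$. Given $\omega^\perp$, the path $\omega^\circ$ is fixed, and $(\alpha,\beta)$ has a nondegenerate Gaussian density $\varrho$. Let $m=m(\omega^\perp)>0$ be the minimum of $\varrho$ on $|\alpha|,|\beta|\le\eta$, and define

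$$G_\xi=\mathbf 1_O(\omega)\,\frac{m}{\varrho(\alpha,\beta)}.$$

Then $0<G_\xi\le1$ on $O$. Also $m\le C$, because $\varrho$ integrates to one.

*Step 4: Fourier decay.* Use these coordinates for the path $\theta_t\omega$. For large $t$, (5) gives $x(t-\tau')\in D$, and hence $x(t-\tau)\in B_0$, on the event $E_t\cap\{\theta_t\omega\in O_-\}$.

The indicator $F$ of this event and the point $Z=x(t-\tau)$ are $\mathcal F_{t-\tau}$-measurable. Given $U$ and $\omega^\perp$, they depend on $\beta$ but not on $\alpha$. An $\mathcal F_t^+$-measurable variable $Y$ depends on $\alpha$ but not on $\beta$. Setting $Z=z_0$ where $F=0$, we obtain from Lemma 3

$$
\begin{aligned}
\big|\mathbb E[\mathbf 1_{E_t}G_\xi(\theta_t\omega)\,e^{i\ell\cdot x_2(t)}\,Y]\big|
&\le\frac{C}{(1+|\ell|)^{n+2}}\,\mathbb E\Big[m\Big(\int_{|\alpha|<\eta}|Y|^2d\alpha\Big)^{1/2}\Big]\\
&\le\frac{C\,(\mathbb E|Y|^2)^{1/2}}{(1+|\ell|)^{n+2}}.
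\end{aligned}
$$

The last inequality uses $m\le C$ and $m\le\varrho$ on the box $|\alpha|,|\beta|<\eta$.

By duality, the Fourier transform at $\ell$ of the measure (7), with $G=G_\xi$, has $L^2(\mathbb P)$ norm at most $C(1+|\ell|)^{-n-2}$. Minkowski's inequality and Fourier inversion give the density and its $C^1$ bound.

*Step 5: covering.* Each set $\Lambda O$ is open and contains its $\xi$. Finitely many of them cover a compact set that contains $\zeta(0)$ with probability greater than $1-\varepsilon$. Let $G$ be the average of the corresponding $G_\xi$. Lemma 2 gives (6). ∎

A *tail event* is a measurable set $\Gamma$ of trajectories that, for every $t$, is determined by the restriction of the trajectory to $[t,\infty)$.

**Proposition 1.** *For each tail event $\Gamma$ there is a $\mathcal T$-measurable variable $J$ such that $\mathbf 1_\Gamma(x)=J$ a.s. for every admissible solution $x$.*

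*Proof.* If $n_2=0$, every admissible solution equals $\zeta$ and the claim is immediate. Otherwise, let $x,x'$ be admissible, and put $E=\{x\in\Gamma\}$ and $E'=\{x'\notin\Gamma\}$. We show that

$$\mathbb P(E\mid\mathcal T)\,\mathbb P(E'\mid\mathcal T)=0\quad\text{a.s.} \tag{8}$$

Taking $x'=x$ then shows that $\mathbf 1_\Gamma(x)$ agrees a.s. with a $\mathcal T$-measurable variable. Taking general $x'$ shows that this variable does not depend on $x$.

Suppose (8) fails. Then both factors are at least some $c_0>0$ on an event $\Omega_0\in\mathcal T$ of positive probability. Choose $E_t,E_t'\in\mathcal F_{t/2}$ on which both initial states have norm at most $t$, with

$$\mathbb P(E_t\triangle E)\to0,\qquad\mathbb P(E_t'\triangle E')\to0.$$

There is a $\{0,1\}$-valued random function $I_t$ on $\mathbb R^{n_2}$, measurable with respect to $\mathcal F_t^+$, such that $\mathbf 1_\Gamma(x)=I_t(x_2(t))$ and $\mathbf 1_\Gamma(x')=I_t(x_2'(t))$.

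*Step 1: a lower bound.* Let $G\in[0,1]$ satisfy (6). Let $F_t\in\mathcal F_t^+$ satisfy $F_t\subset\Omega_0$ and $\mathbb P(F_t)\ge2\varepsilon$, along some sequence $t\to\infty$. We claim that

$$\liminf\mathbb E[\mathbf 1_{E_t}\mathbf 1_{F_t}G(\theta_t\omega)]>0, \tag{9}$$

and likewise for $E_t'$.

Approximate $G$ in $L^1$ by an $\mathcal F_{-s}^+$-measurable variable with values in $[0,1]$. After the shift, its product with $\mathbf 1_{F_t}$ is $\mathcal F_{t-s}^+$-measurable. By the reverse martingale theorem, $\mathbb P(E\mid\mathcal F_{t-s}^+)\to\mathbb P(E\mid\mathcal T)$ in $L^1$. So the left side of (9) is at least $c_0\liminf\mathbb E[\mathbf 1_{F_t}G(\theta_t\omega)]$.

By (6), for some $c_1>0$ we have $\mathbb E[G\mid\mathcal F_0^+]\ge c_1$ with probability at least $1-\varepsilon$. Stationarity gives $\mathbb E[\mathbf 1_{F_t}G(\theta_t\omega)]\ge c_1\varepsilon$, which proves (9).

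*Step 2: a ball on which $I_t$ is nearly one.* Apply Lemma 4 to $x$ and $E_t$, with the unit ball and $\varepsilon=\mathbb P(\Omega_0)/2$. By (9), $\mathbb E[\mathbf 1_{\Omega_0}\int p_t]$ is bounded below for large $t$. Also $\int p_t\le1$ and $\mathbb E\|p_t\|_{C^1}^2\le C$. Hence, with probability bounded below, $\Omega_0$ occurs, $\int p_t\ge c$ and $\|p_t\|_{C^1}\le C$.

On that event, $p_t$ is at least some constant $c_2>0$ on one of a fixed finite family of balls. Along a sequence $t\to\infty$ we thus obtain a single ball $B_*$ for which the events

$$F_t=\Omega_0\cap\{p_t\ge c_2\text{ on }B_*\}\in\mathcal F_t^+$$

have probability at least $2\varepsilon'>0$. Since $\mathbb E\int p_t(1-I_t)\le\mathbb P(E_t\setminus E)\to0$, it follows that

$$\mathbb E\Big[\mathbf 1_{F_t}\int_{B_*}(1-I_t)\Big]\to0. \tag{10}$$

*Step 3: the other solution enters this ball.* Apply Lemma 4 to $x'$ and $E_t'$, with $B_*$ and $\varepsilon'$, and call the densities $p_t'$. By (9), $\liminf\mathbb E[\mathbf 1_{F_t}\int p_t']>0$. On the other hand,

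$$\mathbb E\Big[\mathbf 1_{F_t}\int p_t'\Big]\le\mathbb P(E_t'\setminus E')+\mathbb E\Big[\|p_t'\|_\infty\mathbf 1_{F_t}\int_{B_*}(1-I_t)\Big].$$

The right side tends to zero by (10) and the Cauchy–Schwarz inequality. This contradiction proves (8). ∎

### 4.3. Weak passivity theorems

**Theorem 2 (General criterion).** *Suppose the smooth closed loop (2) is ultimately bounded, squeezable and curved. Then it forgets its initial state if and only if (PW) holds. If (PW) holds and $\mu$ has no atoms, it is asymptotically weakly stable.*

*Proof.* Necessity is Theorem 1. Assume (PW).

*Step 1: a stationary admissible solution.* We use the Krylov–Bogoliubov argument, as in [5, 7]. Let $X_s$ be the state at time $0$ of the solution started from the origin at time $-s$. By (5), $|X_s|\le\Psi(\|\omega\|)$. So the measures $T^{-1}\int_0^T\operatorname{Law}(X_s,\omega)\,ds$ have a weak limit point, the law of some pair $(X,\omega)$. It is invariant under the continuous maps $(x(0),\omega)\mapsto(x(t),\theta_t\omega)$.

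The noise marginal is fixed, so the convergence extends to test functions $\varphi(X)Y(\omega)$ with $\varphi$ bounded continuous and $Y$ bounded measurable. Hence $X$ is conditionally independent of $\omega$ given the past of $\omega$, and it can be realized as a function of that past and $U$. Its $x_1$-component is $\zeta(0)$, the limit of the $x_1$-component of $X_s$. The solution starting at $X$ is therefore stationary and admissible. Let $\Pi$ be its law and $\pi$ the law of $X$.

*Step 2: deterministic initial states.* Fix a tail event $\Gamma$, and let $J$ be given by Proposition 1. We claim that $\mathbf 1_\Gamma(x)=J$ a.s. for every deterministic $x(0)$. If $n_1=0$, such solutions are admissible. So let $n_1>0$, in which case $\operatorname{rank}\sigma=n$.

Being $\mathcal T$-measurable, $J$ is unchanged by every pulse in the translation-invariant space $\bigcup_t\mathcal P_t$. Let $\chi_A$ be the characteristic polynomial of $A$. Let $k$ be the convolution of $\kappa(-\cdot)$ with a nonzero function in $C_c^\infty$. By integration by parts and the Cayley–Hamilton theorem, $\chi_A(d/dt)k$, placed in any coordinate, lies in this space. Its Fourier transform is nonzero almost everywhere, so its translates span a dense subspace for $\|\cdot\|_*$. By (F2),

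$$J(\omega+\bar g)=J(\omega)\quad\text{a.s., for every pulse }g. \tag{11}$$

Let $\omega^+$ denote the increments after time $1$. Let $I(z,\omega^+)$ indicate that the solution starting from $z$ at time $1$ lies in $\Gamma$. Proposition 1 gives $I((\zeta(1),z_2),\omega^+)=J$ a.s. for each $z_2$. Pulses supported in $(-\infty,1]$ shift $\zeta(1)$ by any prescribed vector and leave $\omega^+$ unchanged. By (11) and Fubini's theorem, almost surely

$$I(z,\omega^+)=J\quad\text{for Lebesgue-almost every }z\in\mathbb R^n. \tag{12}$$

In particular, $J$ is a.s. a function of $\omega^+$.

It remains to see that $x(1)$ has an absolutely continuous law given $\omega^+$. Take linearly independent pulses $g_1,g_2,\dots$ supported in $(-\infty,1]$, with dense span in $L^2(-\infty,1)$. Since $\sigma$ is onto, for each noise path the derivative of $x(1)$ along $g_1,\dots,g_m$ is onto for some $m$. For fixed $m$, condition on $\omega^\perp$ in (F2). This fixes $\omega^+$, and a submersion carries an absolutely continuous measure to an absolutely continuous measure. The union over $m$ gives the assertion. Now (12) proves the claim.

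*Step 3: convergence.* The law of $x(\cdot)$ and $\Pi$ agree on all tail events. By the reverse martingale theorem, their distance on $\sigma(x(s):s\ge t)$ decreases to their distance on the tail field, which is zero. As $\Pi$ is stationary, the closed loop forgets its initial state.

*Step 4: ergodicity.* Suppose $\mu$ has no atoms, and let $\Gamma$ be shift invariant. Compare the admissible solutions starting from $(\zeta(0),0)$ at time $0$ and from $(\zeta(s),0)$ at time $s$. This gives $J(\theta_s\omega)=J(\omega)$ a.s. By (F3), $J$ is constant, so $\Pi$ is ergodic.

By Birkhoff's theorem, the event in (3) has $\Pi$-probability one. It is a tail event, so it has probability one from every initial state. ∎

We now verify the three properties for the following classes of closed loops.

- **(a)** The plant is strictly weakly passive with a positive definite quadratic storage function, and $|b(x)|\le C(1+|x|)$.
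- **(b)** The plant is strictly weakly passive, $|b(x)|\le C(1+|x|)$, and $\dot x=b(x)$ has a globally asymptotically stable equilibrium.
- **(c)** The drift $b$ has polynomial growth, and $(b(x)-b(x'))\cdot(x-x')\le C-\delta|x-x'|^2$ for some $\delta>0$ and all $x,x'$.

In (a) and (c), the dynamics inside a ball is unrestricted. The inequality in (c) is the large-distance contraction of [5].

**Lemma 5.** *In each of (a)–(c), the closed loop is ultimately bounded.*

*Proof.* Let $z(t)=\int_{-\infty}^te^{s-t}\sigma\,dw(s)$. Integration by parts gives

$$|z(s)|\le C\big(1+(t-s)^2\big)\|\theta_tw\|\qquad\text{for }s\le t.$$

The difference $v=x-z$ solves $\dot v=b(v+z)+z$.

In (a) and (b), we have $u^\top y\le0$, so $\nabla V\cdot b\le C-c|x|^2$. As $\nabla V$ is Lipschitz and $b$ has linear growth,

$$\tfrac{d}{dt}V(v)\le\nabla V(x)\cdot b(x)+C|z|(1+|x|+|v|)\le-cV(v)+C(1+|z|)^2.$$

In (c), comparing $b(v+z)$ with $b(z)$ gives $\frac{d}{dt}|v|^2\le-c|v|^2+C(1+|z|)^N$ for some $N$. In all cases Gronwall's inequality yields (5). ∎

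The next proof combines dither [19] with statistical linearization [20].

**Lemma 6.** *If $\operatorname{rank}\sigma=n$, then in each of (a)–(c) the closed loop is squeezable.*

*Proof.* The path $a(t)=\sigma w(t)$ is an arbitrary continuous path from $0$, and $v=x-a$ solves $\dot v=b(v+a(t))$. A fast change of $a$ translates a compact set of states with arbitrarily small error. So it suffices to make the diameter of the image of $D$ small. In case (b), the path $w=0$ does this.

For a Gaussian measure $\rho$, put $b_\rho(v)=\int b(v+a)\,\rho(da)$. Let $a(t)$ be the sum of $-t\,b_\rho(0)$ and a path that cycles rapidly through finitely many points, with time fractions approximating $\rho$. By averaging, (2) then follows the flow of $b_\rho-b_\rho(0)$ up to a common translation. The approximation is uniform on compact sets and bounded time intervals.

In case (c), take $\rho=N(0,L^2I)$. For a unit vector $e$, let $a\sim\rho$ and $a'=a-2(a\cdot e)e$. Differentiating the Gaussian kernel and using its symmetry gives

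$$e^\top Db_\rho(v)e=\frac1{4L^2}\,\mathbb E\big[(b(v+a)-b(v+a'))\cdot(a-a')\big]\le\frac C{4L^2}-\delta.$$

For large $L$ the averaged flow contracts exponentially.

In case (a), choose affine coordinates in which $x\cdot b(x)\le C-c|x|^2$. For $L\ge1$ and $\Sigma>0$, take $\rho=N(0,L^2\Sigma)$ and set

$$M(\Sigma)=Db_\rho(0)\Sigma=L^{-1}\,\mathbb E[b(La)a^\top],\qquad a\sim N(0,\Sigma).$$

Uniformly in $L$, and for every unit $e$,

$$\operatorname{tr}M\le C-c\operatorname{tr}\Sigma,\qquad|e^\top Me|\le C(1+\operatorname{tr}\Sigma)^{1/2}(e^\top\Sigma e)^{1/2}.$$

Choose $T$ large and then $\varepsilon$ small. The continuous field $M+M^\top+I$ points strictly into the compact convex set $\{\Sigma\ge\varepsilon I,\ \operatorname{tr}\Sigma\le T\}$ along its boundary. By Brouwer's theorem it has a zero $\Sigma_L$ there.

For this choice, the matrices $A_L=Db_\rho(0)$ are bounded and satisfy

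$$A_L\Sigma_L+\Sigma_LA_L^\top=-I.$$

Along a sequence $L\to\infty$, the pairs $(A_L,\Sigma_L)$ converge. The limit $A_\infty$ is Hurwitz by the limiting Lyapunov equation. Differentiating the Gaussian kernel twice, and using linear growth, gives $D^2b_\rho=O(1/L)$ on compact sets. Thus $b_\rho(v)-b_\rho(0)\to A_\infty v$ locally in $C^1$. Fix a time at which $e^{tA_\infty}D$ has small diameter, and then take $L$ large. ∎

**Lemma 7.** *If $\operatorname{rank}\sigma=n$, every smooth ultimately bounded closed loop is curved.*

*Proof.* Let $\mathbb L_1$ be the space of $\ell\in\mathbb R^n$ for which $\ell\cdot b$ is affine. For such $\ell$, the vector $T\ell=Db(x)^\top\ell$ does not depend on $x$. Let $\mathbb L$ be the largest $T$-invariant subspace of $\mathbb L_1$.

A basis of $\mathbb L$ gives coordinates with $dx_1=(Ax_1+a_0)\,dt+\sigma_1\,d\omega$. Applying (5) with $w=0$ to large initial states gives $\|e^{At}\|\le Ce^{-ct}$. A translation removes $a_0$, so we have a linear factor.

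Every continuous path $\gamma:[0,\tau]\to\mathbb R^n$ is a trajectory. For $\ell\in\mathbb R^n$, let $\dot\psi=-Db(\gamma)^\top\psi$ with $\psi(\tau)=\ell$. The second variation of $\ell\cdot x(\tau)$ is

$$\int_0^\tau\psi\cdot D^2b(\gamma)[e_g,e_{g'}]\,ds,\qquad\dot e_g=Db(\gamma)e_g+\sigma g,\quad e_g(0)=0. \tag{13}$$

Every $e\in C_c^\infty((0,\tau);\mathbb R^n)$ occurs as some $e_g$. Variations with disjoint supports show that (13) has infinite rank unless $\psi\cdot D^2b(\gamma)\equiv0$. Let $N(\gamma)\supset\mathbb L$ be the space of $\ell$ for which this identity holds.

Choose $\gamma$ with $\dim N(\gamma)$ minimal. For any prolongation $\gamma'$, the backward adjoint flow maps $N(\gamma')$ injectively into $N(\gamma)$, and hence onto it. So for $\ell\in N(\gamma)$, the identity $\psi\cdot D^2b=0$ persists along every prolongation.

Prolong $\gamma$ by resting at its endpoint for a time $s$, and then moving along a segment to an arbitrary point in a time tending to zero. In the limit we find $\psi(\tau+s)\cdot D^2b(x)=0$ for every $x$. That is, $\psi(\tau+s)\in\mathbb L_1$ for all $s\ge0$. During the rest $\dot\psi=-T\psi$, so these vectors span a $T$-invariant subspace of $\mathbb L_1$. Hence $\ell\in\mathbb L$.

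Thus $N(\gamma')=\mathbb L$ for every prolongation $\gamma'$. All these prolongations are curved, and they can end at any state. ∎

**Theorem 3 (Weak passivity theorem for coloured noise).** *Let $b$ be smooth, let $\operatorname{rank}\sigma=n$, and assume (a), (b) or (c). Let $\omega$ be any continuous centred Gaussian process with stationary increments and i.i.d. components.*

1. *If (PW) holds, the closed loop forgets its initial state. If, in addition, $\mu$ has no atoms, the closed loop is asymptotically weakly stable.*
2. *If (PW) fails, the initial state is almost surely determined by the trajectory after any time $t$.*

*Proof.* Lemmas 5–7 verify the hypotheses of Theorem 2, which gives the first assertion. The second is Theorem 1. ∎

**Remark 1.** Forgetting implies $\|\operatorname{Law}(x(t))-\pi\|_{TV}\to0$. It is stronger than this, since it concerns the whole future trajectory. The failure of (PW) rules out forgetting, but it need not rule out convergence of the one-time laws, as Section 5.1 shows.

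## 5. Applications

### 5.1. Application to linear systems and a bistable system

Consider $dx=(Ax+Bu)\,dt+\sigma\,d\omega$ with $y=B^\top Px$, where $P>0$, $PA+A^\top P<0$ and $\operatorname{rank}\sigma=n$. This is the linear class of [1]. It satisfies (a) for every $K>0$, so it forgets its initial state exactly under (PW). Here all solutions approach one another exponentially, so $x(t)$ converges in distribution whatever the spectrum.

For the bistable loop $dx=(x-x^3)\,dt+d\omega$ there is no such global contraction. Condition (c) holds, because $(b(x)-b(x'))(x-x')\le4-|x-x'|^2$.

Both systems forget their initial state and are asymptotically weakly stable for every nonzero rational spectral density, for fractional noise of any Hurst index, and for the density (4). For $S(\lambda)=e^{-|\lambda|^a}$ with $a>0$, they forget if and only if $a<1$. Under band-limited noise they never forget.

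### 5.2. Application to a nonlinear oscillator

Theorem 2 also applies to degenerate noise. Consider the passive plant

$$dq=p\,dt,\qquad dp=\big(-q-\phi(q)+u\big)\,dt+d\omega,\qquad y=p,$$

where $\phi$ is smooth, bounded and not constant. The potential may have several wells. Close the loop by $u=-Ky$ with $K>0$, and take $n_1=0$.

*Ultimate boundedness.* The drift is $A_0x-(0,\phi(q))^\top$ with $A_0$ Hurwitz. The proof of Lemma 5 applies with a quadratic Lyapunov function of $A_0$.

*Squeezability.* Let $a(t)$ be the response of the linear part to $w$. Its first component $a_1$ can be any smooth function with $a_1(0)=\dot a_1(0)=0$. The difference $v=x-a$ solves

$$\dot v=A_0v-\big(0,\phi(v_1+a_1)\big)^\top.$$

Averaging as in Lemma 6 replaces $\phi$ by its convolution with $N(0,L^2)$, whose derivative is $O(1/L)$. For large $L$ the averaged equation contracts. A fast final change of $(a_1,\dot a_1)$ moves the image to any prescribed place.

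*Curvature.* The form (13) becomes $-\int\psi_2\,\phi''(q)\,e_ge_{g'}\,ds$, where the position variation $e_g$ can be any test function. If $\psi_2$ vanishes on an interval, the adjoint equation forces $\psi=0$. So every trajectory that passes through a point with $\phi''\ne0$ is curved. Any smooth $q(\cdot)$ is realized by some $w$, so such trajectories end at every state.

By Theorem 2, the oscillator forgets its initial state exactly under (PW). It is asymptotically weakly stable when, in addition, $\mu$ has no atoms.

## 6. Conclusions and future research

For smooth closed loops in the classes (a)–(c), with additive Gaussian noise of full rank, the Paley–Wiener condition separates complete forgetting of the initial state from its exact recovery. For these loops, the weak stability obtained in [1] for white noise persists for every noise with an atomless spectrum that satisfies the condition. The same conclusions hold for degenerate additive noise when the loop is ultimately bounded, squeezable and curved.

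Three questions remain open here. The first is to treat a noise port that depends on the state. The second is whether a general storage function implies squeezability without the stability assumption in (b). The third is whether one-time laws and time averages always converge for ergodic noise that violates (PW), where Theorem 1 excludes convergence of trajectory laws to a common limit in total variation.
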